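\documentclass[11pt]{amsart}
\usepackage{amsmath,amssymb}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{cor}{Corollary}[section]
\newtheorem{lemma}{Lemma}[section]
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb{R}}
\newcommand{\W}{\mathcal{W}}
\newcommand{\Wb}{\overline{\mathcal{W}}}
\newcommand{\eo}{\epsilon_{opt}}
\newcommand{\ef}{\epsilon_{feas}}
\newcommand{\ep}{\epsilon_{prec}}
\newcommand{\step}[1]{\smallskip\noindent{\bf #1}}

\begin{document}

\title[Inexact Restoration with Optimal Cost]{Inexact Restoration with Optimal Evaluation Cost for Inexact Objective Functions and Constraints}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Bueno, Larreal and Mart\'{\i}nez proved that Inexact Restoration solves constrained problems with inexactly evaluated objective function and constraints in $O(\ef^{-1}+\ep^{-1}+\eo^{-2})$ evaluations, where the tolerances refer to feasibility, precision and optimality. We reduce this bound to $O(\eo^{-2}+\log\log\ef^{-1})$, without their bounded deterioration assumptions and without constraint qualifications. This is a particular case of a bound on the total cost when each precision has its own price. The method knows neither the evaluation errors nor the Lipschitz constants. For arbitrary prices and error levels we prove a matching lower bound, which also applies to randomized methods that know the error levels.
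\end{abstract}

\maketitle

\section{Introduction}\label{intro}

The problem studied in this paper is
\begin{equation}\label{problem}
\mbox{Minimize } F(x)\quad\mbox{subject to}\quad H(x)=0,\quad x\in\Omega,
\end{equation}
with $F:\R^n\to\R$, $H:\R^n\to\R^m$ and $\Omega$ a nonempty compact polytope. We adopt the model of Bueno, Larreal and Mart\'{\i}nez \cite{blm}. Only approximations $f(x,y)$ and $h(x,y)$ of $F(x)$ and $H(x)$ are available. The parameter $y$ belongs to an abstract set $Y$, and a smaller value of $g(y)\ge0$ stands for a better precision. No bound on the errors in terms of $g(y)$ is known to the user.

Let $D(x,y)=\{u\in\Omega:\nabla_xh(x,y)^T(u-x)=0\}$ and $c(x,y)=\frac12\|h(x,y)\|^2$. The task is to find $y$ with $g(y)\le\ep$ and $x\in\Omega$ such that
\begin{equation}\label{success}
\|h(x,y)\|\le\ef\quad\mbox{and}\quad\|P_{D(x,y)}(x-\nabla_xf(x,y))-x\|\le\eo .
\end{equation}
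Since the problem may be infeasible, a method is also allowed to declare \emph{Restoration Failure} by exhibiting a point at which
\begin{equation}\label{failure}
h(x,y)\ne0\quad\mbox{and}\quad\|P_\Omega(x-\nabla_xc(x,y))-x\|\le\tau\|h(x,y)\| .
\end{equation}
The fixed parameter $\tau$ corresponds to $r_{feas}/r$ in \cite{blm}. We take $\tau\in(0,1/2)$; reducing $\tau$ only makes \eqref{failure} more demanding.

By \cite[Theorem 8.1]{blm}, the algorithm BIRA reaches \eqref{success} or declares failure within
\begin{equation}\label{old}
O(\ef^{-1}+\ep^{-1}+\eo^{-2})
\end{equation}
evaluations. That theorem needs two assumptions, A5 and A8, which limit the deterioration of $f$ and $h$ when $y$ changes, in the second case with a sufficiently small constant. It also counts all evaluations alike, although the reason for introducing $y$ is that precise evaluations are expensive.

We improve \eqref{old}, remove both assumptions, and take the prices into account. Suppose that the user offers \emph{levels} $y_0,\dots,y_J\in Y$ with $g(y_J)\le\ep$. An \emph{evaluation at level $j$} returns $f$, $h$, $\nabla_xf$ and $\nabla_xh$ at $(x,y_j)$. It has a known cost $W_j$, where $0<W_0\le\dots\le W_J$. Write $f_j=f(\cdot,y_j)$ and $h_j=h(\cdot,y_j)$, and define
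\begin{equation}\label{errors}
\begin{gathered}
e_j=\max_{j\le l\le J}\ \max_{x\in\Omega}\ \max\{|f_l(x)-f_J(x)|,\ \|h_l(x)-h_J(x)\|\},\\
\W(t)=\min\{W_j: e_j\le t\}.
\end{gathered}
\end{equation}
Thus $e_0\ge\dots\ge e_J=0$, and $\W(t)$ is the price of accuracy $t$. Nothing is assumed about the numbers $e_j$, and our method does not know them. We prove that it obtains \eqref{success} or \eqref{failure}, with $y=y_J$, at a total cost of at most
\begin{equation}\label{new}
C\Big[\,\eo^{-2}\,\W(\eo^2/C)\;+\;W_J\;+\sum_{0\le i\le\log\log(1/\ef)}\W\big(\ef^{\,2^{-i}}\big)\Big],
\end{equation}
where $C$ depends only on $\tau$ and on the bounds and Lipschitz constants of the functions (Theorem~\ref{upper}). For $J=0$ this gives
\begin{equation}\label{count}
O(\eo^{-2}+\log\log\ef^{-1})
\end{equation}
evaluations. Conversely, for every choice of prices and error levels, any method that evaluates its answer at level $J$ has worst-case cost at least \eqref{new}, up to a constant factor and a constant rescaling of $\eo$ (Theorem~\ref{lower}). In case of success our method also returns a bounded Lagrange multiplier, which is a stronger certificate than \eqref{success}.

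For an example, suppose that $y$ is a mesh, that the errors are $O(g(y))$, and that an evaluation costs $1/g(y)$. Take $\eo=\epsilon$ and $\ef=\ep=\epsilon^4$. Then \eqref{old} allows $\epsilon^{-4}$ evaluations, with no control on their price. An optimal method restricted to the final mesh has worst-case cost of order $\epsilon^{-6}$. The bound \eqref{new} is $O(\epsilon^{-4})$, the price of a bounded number of evaluations on the final mesh.

Inexact Restoration (IR) is due to Mart\'{\i}nez and Pilotta \cite{mp}, and its complexity with exact evaluations was analyzed in \cite{bm}. Its use for inexact objective functions was proposed in \cite{km} and developed in \cite{bkm18,bkm20}. Methods that can request evaluations with a prescribed error were studied in \cite{bgmt,gst}. With exact evaluations and a common tolerance $\epsilon$, the order $\epsilon^{-2}$ is known for several methods, for instance \cite{cgt14} and, under a non-singularity condition, \cite{zllx}. It cannot be improved with first derivatives \cite{cdhs,hmt}. The bounds in \cite{bm,gg}, which separate the tolerances, are polynomial in $\ef^{-1}$. Precision-dependent prices were considered in \cite{vg,wwz}, where the accuracy schedule of a given method is optimized using a known error model, and in \cite{pj} for convex problems. We do not know of an earlier determination of the optimal cost for \eqref{problem}.

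Several of our tools come from earlier work. Tests like \eqref{failure} were introduced for least squares in \cite{cgt13}. Trust regions tied to the residual appear in \cite{fan}, and a doubly logarithmic count for regular equations is a classical property of Newton's method. Iterates are confined to a tube around the feasible set in \cite{bg,cgt14}. Our criticality measure is the one in the proximal Polyak--\L{}ojasiewicz inequality \cite{kns}. Passing a solution through levels of geometrically increasing cost is the nested iteration of multigrid methods \cite{hack}. The lower bounds build on the randomly rotated chains of \cite{cdhs} and on nested-interval arguments in the tradition of \cite{ny}. What has to be added is a way of carrying certificates, both of optimality and of failure, across levels with unknown errors and possibly degenerate constraints, together with hard problems whose coarse levels are uniformly accurate but reveal nothing new.

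The algorithms are stated in Section~\ref{algs} and the proofs are outlined in Section~\ref{plan}. Section~\ref{assum} lists the assumptions. Section~\ref{rest} analyzes restoration and Section~\ref{well} shows that the main algorithm is well defined. Section~\ref{feas} bounds the cost of reaching the final feasibility. The upper bound, the lower bound and convergence are proved in Section~\ref{comp}, and Section~\ref{concl} concludes. The lemmas are proved in Appendix~\ref{app}.

\medskip\noindent{\bf Notation}
\begin{enumerate}
\item Norms are Euclidean, $P_D$ is the projection onto $D$, logarithms have base $2$, and $\log^+t=\max\{0,\log t\}$.
\item $A_j(x)=\nabla_xh(x,y_j)^T$ is the Jacobian of $h_j$, and $c_j=\frac12\|h_j\|^2$.
\item We assume $\eo\in(0,1]$ and $\ef,\ep\in(0,1/2]$, and we set
\[
\theta_i=\ef^{\,2^{-i}},\qquad \nu=1+\lfloor\log\log\ef^{-1}\rfloor,\qquad \nu(t)=\#\{0\le i<\nu:\theta_i<t\}.
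\]
The sequence $\theta_i$ is increasing, and $\theta_i\le1/2$ exactly when $i<\nu$.
\item $C$ denotes a constant that depends only on $\tau$ and on the number $L$ of Section~\ref{assum}. Its value may change from line to line.
\end{enumerate}

\section{Algorithms}\label{algs}

We first discard superfluous levels. Keep level $J$ and, having kept level $j$, keep the largest $j'<j$ with $W_{j'}\le W_j/2$, if there is one. Above each discarded level there is a retained one that costs at most twice as much. So this operation at most doubles $\W$ and does not increase $\sum_je_j$. In the description and analysis of the algorithms we may therefore assume, after renumbering, that
\begin{equation}\label{geom}
W_{j+1}\ge2W_j\qquad(0\le j<J).
\end{equation}

For $x\in\Omega$ and $v\in\R^n$ define
\begin{equation}\label{chi}
\chi(x,v)=\Big(\max_{u\in\Omega}\big\{-2v^T(u-x)-\|u-x\|^2\big\}\Big)^{1/2}.
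\end{equation}
The maximum is nonnegative and is attained at $u=P_\Omega(x-v)$. We say that $z\in\Omega$ is \emph{$j$-stalled} if
\begin{equation}\label{stall}
\chi(z,\nabla c_j(z))\le\tau_j\|h_j(z)\|,\qquad\mbox{where }\tau_j=\frac\tau2\,(1+2^{j-J}).
\end{equation}
The thresholds $\tau_j$ increase with $j$, and $\tau/2<\tau_j\le\tau_J=\tau$.

\subsection{Multilevel Inexact Restoration Algorithm (MIRA)}

MIRA alternates restoration and optimization at a working level $j$, keeping the infeasibility below a number $\eta$ of order $\eo^2$. The outcome is checked by one evaluation at level $J$, and $j$ is raised if the check fails. The tolerance $\ef$ enters only at the last step. The procedures QREST and CASCADE are defined in the next subsection.

\medskip\noindent{\bf Algorithm 2.1 (MIRA)}

Choose $x\in\Omega$ and set $\mu\leftarrow1$. Let $j_0$ be the largest level with $W_{j_0}\le\eo^2W_J$, or $j_0=0$ if there is none. Set $j\leftarrow j_0$.

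\step{Step 1. Restoration Phase.} Set $\eta=\eo^2/(32\mu^2)$ and $x_R=\mathrm{QREST}(x,j,\eta)$. If $\|h_j(x_R)\|>\eta$, go to Step 3. Otherwise set $x\leftarrow x_R$.

\step{Step 2. Optimization Phase.}

\step{Step 2.1.} Let $d$ solve the strictly convex quadratic program
\begin{equation}\label{qp}
\mbox{Minimize }\ \nabla f_j(x)^Td+\frac\mu2\|d\|^2+\frac{\mu}{2\eta}\|A_j(x)d\|^2\ \mbox{ subject to } x+d\in\Omega .
\end{equation}
Set $\Delta=-\nabla f_j(x)^Td$ and $\lambda=(\mu/\eta)A_j(x)d$. If $\Delta\le\mu\eta$, go to Step 4.

\step{Step 2.2.} Set $x_R=\mathrm{QREST}(x+d,j,\eta)$. If $\|h_j(x_R)\|>\eta$, go to Step 3.

\step{Step 2.3.} If $f_j(x_R)\le f_j(x)-\Delta/2$, \emph{accept} the step: set $x\leftarrow x_R$ and go to Step 2.1. Otherwise set $\mu\leftarrow2\mu$ and go to Step 1.

\step{Step 3. Check of failure.} If $x_R$ is $J$-stalled and $\|h_J(x_R)\|>\eta/2$, stop with Restoration Failure at $x_R$. Otherwise set $j\leftarrow j+1$ and go to Step 1.

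\step{Step 4. Check of optimality.} If
\begin{equation}\label{check}
\|h_J(x)\|\le2\eta\quad\mbox{and}\quad\chi\big(x,\nabla f_J(x)+A_J(x)^T\lambda\big)\le\eo/2,
\end{equation}
go to Step 5. Otherwise set $j\leftarrow j+1$ and go to Step 1.

\step{Step 5. Final restoration.} Set $z=\mathrm{CASCADE}(x,\eta)$. If $\|h_J(z)\|>\ef$, stop with Restoration Failure at $z$. Otherwise, if
\begin{equation}\label{kkt}
\chi\big(z,\nabla f_J(z)+A_J(z)^T\lambda\big)\le\eo,
\end{equation}
stop with success and return $(z,\lambda)$. If \eqref{kkt} fails, set $\mu\leftarrow2\mu$ and go to Step 1.

\medskip\noindent{\bf Remark.} In \cite{blm} the step lies in the tangent set $D(x,y)$. That set can change abruptly with $x$ and $y$, so \eqref{success} does not pass from one precision to another. For example, let $\Omega=[-1,1]$, $f(x,y)=x$, $h(x,y)=yx$ and $g(y)=y\in[0,1]$. The point $x=0$ satisfies \eqref{success} for every $y>0$, but the only stationary point of the exact problem is $x=-1$. This is why \eqref{qp} penalizes the tangency condition instead of imposing it.

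\subsection{Algorithms for the Restoration Phase}

QREST works at a single level. At each iteration it takes the better of a Gauss--Newton step and a projected gradient step. Let $K=8/\tau$.

\medskip\noindent{\bf Algorithm 2.2 (QREST$(z,j,\eta)$)}

\step{Step 1.} If $\|h_j(z)\|\le\eta$ or $z$ is $j$-stalled, return $z$.

\step{Step 2.} Let $z^N=z+s$, where $s$ solves
\begin{equation}\label{gn}
\mbox{Minimize }\ \|h_j(z)+A_j(z)s\|^2\ \mbox{ subject to } z+s\in\Omega,\ \ \|s\|\le K\|h_j(z)\| .
\end{equation}
If $z^N$ is $j$-stalled, return $z^N$.

\step{Step 3.} Let $p=P_\Omega(z-\nabla c_j(z))-z$ and $z^G=z+tp$, where $t$ is the largest number in $\{1,\frac12,\frac14,\dots\}$ such that
\begin{equation}\label{armijo}
c_j(z+tp)\le c_j(z)-\frac t2\,\chi(z,\nabla c_j(z))^2 .
\end{equation}

\step{Step 4.} Replace $z$ by whichever of $z^N$ and $z^G$ has the smaller $\|h_j\|$, and go to Step 1.

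\medskip
CASCADE visits the most precise levels once, in increasing order. It asks for the full tolerance $\ef$ at each of them, because it cannot tell how much of that accuracy is meaningful. A warm start is used only if the point cannot drift far from $x$.

\medskip\noindent{\bf Algorithm 2.3 (CASCADE$(x,\eta)$)}

The input satisfies $\|h_J(x)\|\le2\eta$. Set $z\leftarrow x$ and $l_0=\max\{0,J-\lceil\log\nu\rceil\}$. For $l=l_0,\dots,J$, apply the first rule that fits. Then return $z$.
\begin{enumerate}
\item[(i)] If $z$ is $l$-stalled, keep $z$.
\item[(ii)] If $\|h_l(z)\|\le2^{l-J}\eta$, set $z\leftarrow\mathrm{QREST}(z,l,\ef)$.
\item[(iii)] If $\|h_l(x)\|\le3\eta$, set $z\leftarrow\mathrm{QREST}(x,l,\ef)$.
\item[(iv)] Otherwise keep $z$.
\end{enumerate}

\noindent{\bf Remark.} The convex subproblems \eqref{qp} and \eqref{gn} require no further evaluations. We take them to be solved exactly, whereas \cite{blm} allows approximate solutions of its subproblems.

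\section{Plan of the proofs}\label{plan}

The three terms in \eqref{new} arise as follows.
\begin{enumerate}
\item QREST converges quadratically unless it meets a stalled point, and its displacement is proportional to the initial infeasibility (Section~\ref{rest}). As a result $\mu$ stays bounded, and each working level needs $O(\eo^{-2})$ evaluations.
\item An error $e$ in function values changes $\chi$ by $O(\sqrt e)$. So the checks at level $J$ succeed once $e_j\le\eo^2/C$ (Section~\ref{well}). The choice of $j_0$ makes these checks affordable. This gives the first two terms.
\item CASCADE moves the point by $O(\eta)$, which preserves approximate optimality. At level $l$ it essentially repeats only the Newton steps that go from $e_{l-1}$ to $\ef$. Summing over the levels gives the third term (Section~\ref{feas}).
\end{enumerate}
For the lower bound we construct one family of problems for the first term and another for the third.

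\section{General Assumptions}\label{assum}

The following assumptions are in force throughout, for some $L\ge1$ and all $y\in Y$. They are Assumptions G1--G3 and G5--G7 of \cite{blm}, written with a common constant.

\step{Assumption G1.} Differentiability: $f(\cdot,y)$ and $h(\cdot,y)$ are continuously differentiable on $\Omega$.

\step{Assumption G2.} Boundedness: $|f(\cdot,y)|$, $\|h(\cdot,y)\|$ and $\|\nabla_xh(\cdot,y)\|$ are at most $L$ on $\Omega$.

\step{Assumption G3.} Lipschitz continuity: $f(\cdot,y)$, $h(\cdot,y)$, $\nabla_xf(\cdot,y)$ and $\nabla_xh(\cdot,y)$ are $L$-Lipschitz on $\Omega$.

\smallskip
It follows that the linearizations of $f_j$ and $h_j$ along a step $d$ in $\Omega$ have error at most $\frac L2\|d\|^2$, and that $\nabla c_j=A_j^Th_j$ is $2L^2$-Lipschitz.

\section{Results on the Restoration Phase}\label{rest}

The first lemma shows that $\chi$ dominates projected gradients and is stable under changes of the vector, the function and the point.

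\begin{lemma}\label{lchi}
Let $x,z\in\Omega$ and $v,w\in\R^n$.
\begin{enumerate}
\item[(a)] If $D$ is closed and convex and $x\in D\subset\Omega$, then $\|P_D(x-v)-x\|\le\chi(x,v)\le\|v\|$.
\item[(b)] $\chi(x,v+w)\le\chi(x,v)+\chi(x,w)$.
\item[(c)] If $|\varphi|\le e$ on $\Omega$ and $\nabla\varphi$ is $M$-Lipschitz on $\Omega$, with $M\ge1$, then $\chi(x,\nabla\varphi(x))\le2\sqrt{Me}$.
\item[(d)] $\chi(z,v)\le\chi(x,v)+\sqrt{2|v^T(z-x)|}+3\|z-x\|$.
\end{enumerate}
\end{lemma}

The next lemma describes one iteration of QREST. It involves no hypothesis on the rank of the Jacobian.

\begin{lemma}\label{lstep}
Define $q=(1-\tau^2/(16L^2))^{1/2}$ and $Q=4L^2K^2/\tau$. An iteration of QREST uses at most $C$ evaluations. If it starts with $\rho=\|h_j(z)\|$ and reaches Step 4, the new point satisfies $\|h_j\|\le\min\{q\rho,Q\rho^2\}$.
\end{lemma}

From this we obtain bounds for a complete call.

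\begin{lemma}\label{lrest}
Define $\beta_R=\max\{K,L\}/(1-q)$. For $\eta>0$, $\mathrm{QREST}(z,j,\eta)$ returns a point $z_R\in\Omega$ that is $j$-stalled or satisfies $\|h_j(z_R)\|\le\eta$. Moreover:
\begin{enumerate}
\item[(a)] $\|z_R-z\|\le\beta_R\|h_j(z)\|$.
\item[(b)] The call uses at most $C(1+\log^+(\|h_j(z)\|/\eta))$ evaluations.
\item[(c)] If $\eta=\ef$ and $\|h_j(z)\|\le Mt$, with $M\ge1$ and $t>0$, the call uses at most $C(1+\log M+\nu(t))$ evaluations.
\end{enumerate}
\end{lemma}

A coarse level may be infeasible merely because of its errors. Lemma~\ref{ltransfer} says that a stall persists at finer levels unless its infeasibility can be attributed to those errors.

\begin{lemma}\label{ltransfer}
Define $C_T=800L^2/\tau^2$. If $j<l\le J$ and $z$ is $j$-stalled but not $l$-stalled, then $\|h_j(z)\|\le C_T4^{J-l}e_j$.
\end{lemma}

Finally, CASCADE stays close to its input, whatever the errors are.

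\begin{lemma}\label{lcascade}
If $\|h_J(x)\|\le2\eta$, then $z=\mathrm{CASCADE}(x,\eta)$ is $J$-stalled or satisfies $\|h_J(z)\|\le\ef$. In both cases $\|z-x\|\le5\beta_R\eta$.
\end{lemma}

\section{MIRA is well defined}\label{well}

A \emph{cycle} is the part of a run that goes from one entry into Step 1 of MIRA to the next entry, or to termination. Within a cycle $j$, $\mu$ and $\eta$ are fixed, and $\|h_j(x)\|\le\eta$ whenever Step 2.1 or Step 4 is executed. We begin with the two possible outcomes of subproblem \eqref{qp}.

\begin{lemma}\label{lqp}
At Step 2.1 the following statements hold.
\begin{enumerate}
\item[(a)] If $\Delta\le\mu\eta$, then $\|\lambda\|\le\mu$ and $\chi(x,\nabla f_j(x)+A_j(x)^T\lambda)\le\eo/4$.
\item[(b)] If $\Delta>\mu\eta$, then $\|d\|^2\le\Delta/\mu$ and $\|h_j(x+d)\|\le3L\Delta/\mu$.
\end{enumerate}
\end{lemma}

Every cycle but the last ends by doubling $\mu$ or by raising $j$. The next two lemmas limit these events.

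\begin{lemma}\label{lmu}
Define $\bar\mu=20L^2\beta_R$. Then $\mu\le\bar\mu$ throughout the run.
\end{lemma}

\begin{lemma}\label{llevel}
Define $C_e=32\bar\mu^2C_T$. If $e_j\le\eo^2/C_e$, the level $j$ is not raised. In particular, $j$ never exceeds $J$.
\end{lemma}

It remains to bound the length of a cycle.

\begin{lemma}\label{lcycle}
Let $\Pi$ be the sum of the values $\Delta$ over the accepted steps of a cycle. Then $\Pi\le4L$. Steps 1 and 2 of the cycle use at most $C(\log(2/\eo)+\Pi\,\eo^{-2})$ evaluations, all at level $j$. Steps 3 and 4 use at most one evaluation, at level $J$.
\end{lemma}

Consequently MIRA terminates. By Lemma~\ref{lmu}, it performs at most $1+\log\bar\mu$ cycles at each level, and at most $1+\log\bar\mu$ calls to CASCADE in all.

\section{Cost of reaching feasibility}\label{feas}

The following theorem accounts for the whole dependence on $\ef$.

\begin{theorem}\label{tfeas}
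A call to CASCADE costs at most $C\big[W_J+\sum_{i<\nu}\W(\theta_i)\big]$ and uses at most $C\nu\log(2\nu)$ evaluations.
\end{theorem}

\begin{proof}
Let $N_l$ be the number of evaluations at level $l$. Selecting the rule takes at most two of them. Lemma~\ref{lrest}(c) with $M=1$ and $t=L$ gives $N_l\le C\nu$ for every $l$. At most $2+\log\nu$ levels are visited, so the bound on the number of evaluations follows.

We claim that, for $l>l_0$,
\begin{equation}\label{Nl}
N_l\le C\big(1+J-l+\nu(e_{l-1})\big).
\end{equation}
This is clear under rules (i) and (iv), so suppose that (ii) or (iii) is applied. Put $t=\max\{e_{l-1},\ef\}$. Since $\theta_i\ge\ef$ for all $i$, we have $\nu(t)=\nu(e_{l-1})$. By Lemma~\ref{lrest}(c), it suffices to show that QREST starts with infeasibility at most $C8^{J-l}t$.

Suppose that rule (iv) was applied at level $l-1$. Then
\[
e_{l-1}\ge\|h_{l-1}(x)\|-\|h_J(x)\|>\eta,
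\]
and the starting infeasibility is at most $3\eta\le3t$.

Otherwise, the point $z$ inherited from level $l-1$ is $(l-1)$-stalled or satisfies $\|h_{l-1}(z)\|\le\ef$. It is not $l$-stalled, because rule (i) does not apply. By Lemma~\ref{ltransfer}, in both cases $\|h_{l-1}(z)\|\le C_T4^{J-l}t$. Hence
\[
\|h_l(z)\|\le\|h_{l-1}(z)\|+2e_{l-1}\le(C_T+2)4^{J-l}t .
\]
This settles rule (ii). Under rule (iii) the test in (ii) has failed, so
\[
\|h_l(x)\|\le3\eta<3\cdot2^{J-l}\|h_l(z)\|\le3(C_T+2)8^{J-l}t .
\]
Thus \eqref{Nl} holds.

We now add up the costs. If $l_0>0$, then $\nu W_{l_0}\le W_J$ by \eqref{geom}. If $l_0=0$, then $\nu W_{l_0}\le\sum_{i<\nu}\W(\theta_i)$. This takes care of level $l_0$. By \eqref{geom} again, $\sum_l(1+J-l)W_l\le4W_J$. Finally, let $l_i$ be the first level with $e_{l_i}\le\theta_i$, so that $\W(\theta_i)=W_{l_i}$. Since $e_{l-1}>\theta_i$ implies $l\le l_i$,
\[
\sum_{l>l_0}W_l\,\nu(e_{l-1})=\sum_{i<\nu}\ \sum_{l>l_0:\ e_{l-1}>\theta_i}W_l\le2\sum_{i<\nu}\W(\theta_i).
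\]
Together with \eqref{Nl}, these estimates give the bound on the cost.
\end{proof}

\section{Complexity and Convergence}\label{comp}

We can now prove the main result.

\begin{theorem}\label{upper}
Suppose that Assumptions G1--G3 hold. For any levels with $g(y_J)\le\ep$ and any costs $0<W_0\le\dots\le W_J$, MIRA has the following properties.
\begin{enumerate}
\item[(a)] It stops either with Restoration Failure at a point satisfying \eqref{failure}, or with a pair $(z,\lambda)$ such that $z$ satisfies \eqref{success}, \eqref{kkt} holds, and $\|\lambda\|\le\bar\mu$. In both cases $y=y_J$.
\item[(b)] Its total cost is at most
\[
C\Big[\eo^{-2}\,\W(\eo^2/C_e)+W_J+\sum_{i<\nu}\W(\theta_i)\Big].
\]
\item[(c)] The number of evaluations in the same run is at most
\[
C\Big[\Big(1+\sum_{j=0}^Je_j\Big)\eo^{-2}+\nu\log(2\nu)\Big].
\]
\end{enumerate}
The constants $C$, $C_e$ and $\bar\mu$ depend only on $L$ and $\tau$.
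\end{theorem}

\begin{proof}
(a) A point at which failure is declared has $h_J\ne0$. It is $J$-stalled, by the test of Step 3 or by Lemma~\ref{lcascade}. So \eqref{failure} follows from Lemma~\ref{lchi}(a).

In case of success, $\|\lambda\|\le\bar\mu$ by Lemmas~\ref{lqp} and~\ref{lmu}. The vector $A_J(z)^T\lambda$ is orthogonal to $D-z$, where $D=D(z,y_J)$. Therefore
\[
P_D(z-\nabla f_J(z))=P_D\big(z-\nabla f_J(z)-A_J(z)^T\lambda\big),
\]
and \eqref{success} follows from \eqref{kkt} and Lemma~\ref{lchi}(a).

(b) Step 5 is executed at most $C$ times, so Theorem~\ref{tfeas} covers its cost. Let $j_*$ be the first level with $e_{j_*}\le\eo^2/C_e$, and let $j_1=\max\{j_0,j_*\}$. By Lemma~\ref{llevel}, the working level stays between $j_0$ and $j_1$. There are at most $C$ cycles per level, so by Lemma~\ref{lcycle} the cost of Steps 1--4 is at most
\[
C\sum_{j=j_0}^{j_1}\big(\eo^{-2}W_j+W_J\big).
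\]
For $j>j_0$ we have $W_J<\eo^{-2}W_j$. By \eqref{geom}, the last expression is thus at most $C(W_J+\eo^{-2}W_{j_1})$. If $j_1=j_*$, then $W_{j_1}=\W(\eo^2/C_e)$. Otherwise $j_1=j_0>0$, and $\eo^{-2}W_{j_1}\le W_J$.

(c) Step 5 is again covered by Theorem~\ref{tfeas}. A level $j>j_0$ satisfies $\eo^2W_J<W_j\le2^{j-J}W_J$. Hence there are at most $C\log(2/\eo)$ cycles. Since $\log^2(2/\eo)\le C\eo^{-2}$, Lemma~\ref{lcycle} reduces the claim to showing that the sum of $\Pi$ over all cycles is at most $C(1+\sum_je_j)$.

Number the cycles that reach Step 2 by $k=1,\dots,N$. Suppose that the $k$-th one works at level $j(k)$, enters Step 2 at $x_k$, and ends with $x=x_k'$. The other cycles do not change $x$, so $x_{k+1}$ is obtained from $x_k'$ by one call to QREST. We have $\|h_{j(k+1)}(x_k')\|\le\eo^2+2e_{j(k)}$. Lemma~\ref{lrest}(a) then gives
\[
f_{j(k+1)}(x_{k+1})-f_{j(k)}(x_k')\le2e_{j(k)}+L\beta_R\big(\eo^2+2e_{j(k)}\big).
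\]
By the acceptance test,
\[
\frac12\sum_{k}\Pi_k\le\sum_k\big[f_{j(k)}(x_k)-f_{j(k)}(x_k')\big]\le2L+C\sum_k\big(\eo^2+e_{j(k)}\big).
\]
Each level occurs at most $C$ times and $N\eo^2\le C$, which completes the proof.
\end{proof}

Part (b) with $J=0$ and $W_0=1$ gives the announced improvement of \eqref{old}.

\begin{cor}\label{corcount}
Under Assumptions G1--G3, and given any $y$ with $g(y)\le\ep$, a point satisfying \eqref{success} or \eqref{failure} is found in at most $C(\eo^{-2}+\log\log\ef^{-1})$ evaluations.
\end{cor}

The gain does not depend on working at the final precision throughout. If the errors decay geometrically, part (c) shows that the multilevel run satisfies the same bound, except for a triple logarithm multiplying the second term.

We turn to lower bounds. Fix the tolerances, costs $0<W_0\le\dots\le W_J$ (not necessarily satisfying \eqref{geom}), and numbers $\bar e_0\ge\dots\ge\bar e_J=0$. Put $\Wb(t)=\min\{W_j:\bar e_j\le t\}$. A problem, of any dimension, is \emph{admissible} if it satisfies G1--G3 with $L=2$ and has $e_j\le\bar e_j$ for all $j$. For admissible problems $\W\le\Wb$, so Theorem~\ref{upper}(b) holds with $\Wb$ in place of $\W$.

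A \emph{method} may be randomized, and it may know $\Omega$ and all the numbers just fixed. It learns about $f$ and $h$ only through evaluations at points of $\Omega$. We require that its last evaluation be made at level $J$ and at the point it outputs. Any procedure can be put in this form at an extra cost of $W_J$, and one that does not know the errors needs this evaluation to verify its answer. The output is \emph{valid} if it satisfies \eqref{success} or \eqref{failure} with $y=y_J$.

We say that a cost $B$ is \emph{unavoidable} if, for every method, there is an admissible problem on which the probability of producing a valid output at total cost less than $B$ is at most $1/10$. The next two lemmas treat optimality and feasibility separately.

\begin{lemma}\label{llowopt}
There are absolute constants $\kappa_1,C_0>0$ such that $\kappa_1\eo^{-2}\,\Wb(C_0\eo^2)$ is unavoidable.
\end{lemma}

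\begin{lemma}\label{llowfeas}
There is an absolute constant $\kappa_2>0$ such that $\kappa_2\sum_{i<\nu}\Wb(\theta_i)$ is unavoidable.
\end{lemma}

\begin{theorem}\label{lower}
There are absolute constants $\kappa_0,C_0>0$ such that, for all tolerances, costs and error bounds, the cost
\[
\kappa_0\Big[\eo^{-2}\,\Wb(C_0\eo^2)+W_J+\sum_{i<\nu}\Wb(\theta_i)\Big]
\]
is unavoidable. In particular, the order of \eqref{count} is optimal.
\end{theorem}

\begin{proof}
The cost $W_J$ is unavoidable because of the last evaluation. The largest of three unavoidable costs is unavoidable, and it is at least their average. By Lemmas~\ref{llowopt} and~\ref{llowfeas} we may take $\kappa_0=\frac13\min\{1,\kappa_1,\kappa_2\}$. The last assertion is the case $J=0$, $W_0=1$.
\end{proof}

For polynomial prices the two theorems give an explicit order.

\begin{cor}\label{corpower}
Fix $r\in(0,1)$ and $\beta,\gamma>0$. Let $g(y_j)=r^j$ and $W_j=g(y_j)^{-\gamma}$, let $J$ be the first index with $r^J\le\ep$, and let $\bar e_j=\beta g(y_j)$ for $j<J$. Up to factors depending only on $r,\beta,\gamma,\tau$, the optimal worst-case cost over admissible problems is
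\[
\eo^{-2}\max\{\eo^2,\ep\}^{-\gamma}+\ep^{-\gamma}\Big(1+\log^+\frac{\log\ef}{\log\ep}\Big),
\]
and MIRA attains it without knowing $\beta$.
\end{cor}

\begin{proof}
For $t$ in any fixed bounded interval, $\Wb(t)$ has the order of $\max\{t,\ep\}^{-\gamma}$, and $W_J$ has the order of $\ep^{-\gamma}$. There are $\lceil\log^+(\log\ef/\log\ep)\rceil$ indices $i$ with $\theta_i<\ep$, and each contributes the order of $\ep^{-\gamma}$. For $i<\nu$ we have $\theta_{i+1}=\sqrt{\theta_i}\ge\sqrt2\,\theta_i$, so the remaining indices contribute $O(\ep^{-\gamma})$ in total. Now apply Theorems~\ref{upper} and~\ref{lower}.
\end{proof}

The last theorem deals with tolerances that are not fixed in advance. For $k=0,1,\dots$, run MIRA with optimality tolerance $2^{-k/2}$ and with feasibility and precision tolerances $2^{-2^{2^k}}$. Let $(x^k,\lambda^k)$ be the output of run $k$ and $y^k$ its final precision.

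\begin{theorem}\label{conv}
Suppose that G1--G3 hold and that no run ends with Restoration Failure.
\begin{enumerate}
\item[(a)] Suppose that each run uses a single level. Then, for any $\eo$, $\ef$ and $\ep$, every output produced after the first $C(\eo^{-2}+\log\log\min\{\ef,\ep\}^{-1})$ evaluations satisfies \eqref{success} and $g(y^k)\le\ep$, and such an output occurs within that number of evaluations.
\item[(b)] Suppose that $F$ and $H$ satisfy G1--G3, and that $f(\cdot,y^k)\to F$ and $h(\cdot,y^k)\to H$ uniformly on $\Omega$. Then $\{(x^k,\lambda^k)\}$ is bounded and each of its limit points is a KKT pair of \eqref{problem}.
\end{enumerate}
\end{theorem}

\begin{proof}
By Corollary~\ref{corcount}, runs $0,\dots,k$ use at most $C2^k$ evaluations. Output $k$ meets the given tolerances whenever $2^k$ is at least $\eo^{-2}$ and at least $\log\log\min\{\ef,\ep\}^{-1}$. This proves (a).

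For (b), boundedness follows from Theorem~\ref{upper}(a). Let $\omega_k\to0$ bound the uniform errors at $y^k$. Then $\|H(x^k)\|\to0$. By \eqref{kkt} and parts (a)--(c) of Lemma~\ref{lchi}, applied to the difference of the two Lagrangians,
\[
\big\|P_\Omega\big(x^k-\nabla F(x^k)-\nabla H(x^k)\lambda^k\big)-x^k\big\|\le2^{-k/2}+C\sqrt{\omega_k}.
\]
Taking limits gives the KKT conditions.
\end{proof}

\section{Conclusions}\label{concl}

The authors of \cite{blm} ask how accurately each approximate problem should be solved and which one should be addressed next. Theorems~\ref{upper} and~\ref{lower} give an answer that is optimal in the worst case. The price should roughly double from one level to the next. Optimization should stop at the first level whose outcome is confirmed at the final precision, and errors of order $\eo^2$ suffice for this. Finer levels are needed only for that confirmation and for a few restoration steps.

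These results concern a new algorithm, and we make no claim that BIRA satisfies the same bounds. We have not optimized the dependence on $L$ and $\tau$, and we have not counted the arithmetic of the subproblems. The hard problems in Lemma~\ref{llowopt} have large dimension. Also, \eqref{errors} measures errors in function values only. Smaller costs may be possible when the derivatives are more accurate than those values imply.

\appendix
\section{Proofs of auxiliary results}\label{app}

\subsection{Proof of Lemma \ref{lchi}}

(a) Let $p=P_D(x-v)-x$. The variational inequality of the projection, tested at $x$, gives $-v^Tp\ge\|p\|^2$. Taking $u=x+p$ in \eqref{chi}, we get $\chi(x,v)^2\ge\|p\|^2$. The upper bound follows by maximizing over $\R^n$.

(b) Let $u\in\Omega$, $d=u-x$ and $t\in(0,1)$. The points $x+td$ and $x+(1-t)d$ belong to $\Omega$, so
\[
-2v^Td-t\|d\|^2\le\frac{\chi(x,v)^2}{t},\qquad-2w^Td-(1-t)\|d\|^2\le\frac{\chi(x,w)^2}{1-t}.
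\]
Add these inequalities. The infimum over $t$ of the right-hand side is $(\chi(x,v)+\chi(x,w))^2$.

(c) With $d$ as above,
\[
-2e\le\varphi(x+d/M)-\varphi(x)\le\frac{\nabla\varphi(x)^Td}{M}+\frac{\|d\|^2}{2M}.
\]
Hence $-2\nabla\varphi(x)^Td-\|d\|^2\le4Me$.

(d) Let $\delta=\|z-x\|$ and $u=P_\Omega(z-v)$. By (a), $\|u-z\|\le\chi(z,v)$. Using this $u$ in the definition of $\chi(x,v)$,
\begin{align*}
\chi(x,v)^2&\ge\chi(z,v)^2-2v^T(z-x)-2(u-z)^T(z-x)-\delta^2\\
&\ge(\chi(z,v)-\delta)^2-2|v^T(z-x)|-2\delta^2 .
\end{align*}
The claim follows because $1+\sqrt2\le3$. \qed

\subsection{Proof of Lemma \ref{lstep}}

Write $\chi=\chi(z,\nabla c_j(z))$, so that $\nabla c_j(z)^Tp+\frac12\|p\|^2=-\frac12\chi^2$. For $t\le1/(2L^2)$,
\[
c_j(z+tp)\le c_j(z)+t\nabla c_j(z)^Tp+L^2t^2\|p\|^2\le c_j(z)-\tfrac t2\chi^2 .
\]
Thus \eqref{armijo} is met after at most $C$ trials, with $t\ge1/(4L^2)$. Since $z$ is not $j$-stalled, $\chi>\tau\rho/2$. Therefore $\|h_j(z^G)\|^2\le\rho^2-t\chi^2\le q^2\rho^2$. If $\rho>1/Q$, then $q\rho\le Q\rho^2$ and the proof is complete.

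Assume that $\rho\le1/Q$. Put
\[
A=A_j(z),\quad v=h_j(z)+As,\quad h_+=h_j(z^N),\quad\rho_+=\|h_+\| .
\]
Then $\|h_+-v\|\le\frac12LK^2\rho^2$. The point $s=0$ satisfies the ball constraint in \eqref{gn} strictly. Hence there is a multiplier $\sigma\ge0$, which is zero unless $\|s\|=K\rho$, such that
\begin{equation}\label{vign}
(A^Tv+\sigma s)^T(u-z^N)\ge0\quad\mbox{for all }u\in\Omega .
\end{equation}
In particular $\chi(z^N,A^Tv+\sigma s)=0$. Taking $u=z$ in \eqref{vign} gives
\[
\sigma\|s\|^2\le-v^TAs=v^Th_j(z)-\|v\|^2\le\|v\|\rho ,
\]
so $\sigma\|s\|\le\|v\|/K\le\rho_+/K+\frac12LK\rho^2$. Now
\[
\nabla c_j(z^N)=(A^Tv+\sigma s)-\sigma s+(A_j(z^N)-A)^Th_++A^T(h_+-v).
\]
By parts (a) and (b) of Lemma~\ref{lchi},
\[
\chi(z^N,\nabla c_j(z^N))\le\Big(\frac1K+LK\rho\Big)\rho_++L^2K^2\rho^2\le\frac\tau4\rho_++L^2K^2\rho^2 .
\]
The iteration reaches Step 4, so $z^N$ is not $j$-stalled and the left-hand side exceeds $\tau\rho_+/2$. It follows that $\rho_+\le Q\rho^2$. \qed

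\subsection{Proof of Lemma \ref{lrest}}

Let $\rho_k$ be the infeasibility after $k$ executions of Step 4. By Lemma~\ref{lstep}, $\rho_k\le q^k\rho_0$. This gives termination and (b). The stated property of $z_R$ is read from Steps 1 and 2. The move made from a point with infeasibility $\rho_k$, including a final move at Step 2, has length at most $\max\{K,L\}\rho_k$, because $\|p\|\le\|\nabla c_j(z)\|\le L\rho_k$. Summing over $k$ gives (a).

For (c), let $t'=\min\{t,1/2\}$. Then $\rho_0\le\min\{Mt,L\}\le2LMt'$. So, unless the call has ended, $Q\rho_k\le t'$ for some $k\le C(1+\log M)$. By Lemma~\ref{lstep}, $Q\rho_{k+i}\le(t')^{2^i}$ as long as the call continues. Take $i=\nu(t)$. Either $i<\nu$ and $\theta_i\ge t$, or $i=\nu$ and $\theta_i>1/2$. In both cases $(t')^{2^i}\le\theta_i^{2^i}=\ef$. Since $Q\ge1$, the call ends after at most $k+i$ executions of Step 4. \qed

\subsection{Proof of Lemma \ref{ltransfer}}

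Let $\rho=\|h_j(z)\|$ and $e=2e_j$, so that $\|h_l-h_j\|\le e$ on $\Omega$. We may assume that $\rho>e$. The function $\varphi(u)=h_j(z)^T(h_l(u)-h_j(u))$ satisfies $|\varphi|\le\rho e$, and its gradient is $2L^2$-Lipschitz. Moreover,
\[
\nabla c_l(z)=\nabla c_j(z)+\nabla\varphi(z)+A_l(z)^T(h_l(z)-h_j(z)).
\]
By the hypotheses on $z$ and Lemma~\ref{lchi},
\[
\tau_l(\rho-e)<\chi(z,\nabla c_l(z))\le\tau_j\rho+2\sqrt2\,L\sqrt{\rho e}+Le .
\]
Since $e\le\sqrt{\rho e}$, this gives $(\tau_l-\tau_j)\rho\le5L\sqrt{\rho e}$. Finally $\tau_l-\tau_j\ge\frac\tau42^{l-J}$, so $\rho\le400L^2\tau^{-2}4^{J-l}e$. \qed

\subsection{Proof of Lemma \ref{lcascade}}

After rule (i), (ii) or (iii) at level $l$, the point $z$ is $l$-stalled or satisfies $\|h_l(z)\|\le\ef$. Rule (iv) is not applied at level $J$, because $\|h_J(x)\|\le2\eta$. This proves the first claim.

By Lemma~\ref{lrest}(a), $\|z-x\|\le3\beta_R\eta$ at the start and after each use of rule (iii). The subsequent uses of rule (ii) move $z$ by at most $\beta_R\eta\sum_{l\le J}2^{l-J}\le2\beta_R\eta$ in total. \qed

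\subsection{Proof of Lemma \ref{lqp}}

Let $A=A_j(x)$ and $v=\nabla f_j(x)+A^T\lambda$. The optimality condition of \eqref{qp} is
\begin{equation}\label{viqp}
(v+\mu d)^T(d'-d)\ge0\quad\mbox{whenever }x+d'\in\Omega .
\end{equation}
Taking $d'=0$, we obtain
\begin{equation}\label{pred}
\mu\|d\|^2+\frac\mu\eta\|Ad\|^2\le\Delta .
\end{equation}

(a) By \eqref{pred}, $\|Ad\|\le\eta$, so $\|\lambda\|\le\mu$. Since $-v^Td\le\Delta$, \eqref{viqp} gives $-v^Td'\le\mu d^Td'+\Delta-\mu\|d\|^2$. Using $\Delta\ge\mu\|d\|^2$ and $\mu\ge1$, we get
\[
-2v^Td'-\|d'\|^2\le\mu^2\|d\|^2+2\mu(\Delta-\mu\|d\|^2)\le2\mu\Delta\le2\mu^2\eta=\eo^2/16 .
\]

(b) Here $\eta<\Delta/\mu$. So \eqref{pred} gives $\|d\|^2\le\Delta/\mu$ and $\|Ad\|\le\Delta/\mu$. Then
\[
\|h_j(x+d)\|\le\eta+\|Ad\|+\tfrac L2\|d\|^2\le3L\Delta/\mu ,
\]
as claimed. \qed

\subsection{Proof of Lemma \ref{lmu}}

It suffices to show that $\mu$ is not doubled when $\mu\ge10L^2\beta_R$. At Step 2.3, Lemmas~\ref{lrest}(a) and~\ref{lqp}(b) give
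\[
f_j(x_R)\le f_j(x)-\Delta+\frac{L\Delta}{2\mu}+\frac{3L^2\beta_R\Delta}{\mu}\le f_j(x)-\frac\Delta2 .
\]

At Step 5, let $v(u)=\nabla f_J(u)+A_J(u)^T\lambda$ and $a=L\mu\|z-x\|$. By Lemma~\ref{lcascade}, $a\le5L\beta_R\eo^2/(32\mu)\le\eo^2/64$. Since $\|\lambda\|\le\mu$, both $f_J+\lambda^Th_J$ and its gradient are $2L\mu$-Lipschitz on $\Omega$. Hence $|v(x)^T(z-x)|\le2a$ and $\|v(z)-v(x)\|\le2a$. By \eqref{check} and Lemma~\ref{lchi},
\[
\chi(z,v(z))\le\chi(z,v(x))+2a\le\frac\eo2+2\sqrt a+5a\le\eo .
\]
So \eqref{kkt} holds. \qed

\subsection{Proof of Lemma \ref{llevel}}

By Lemma~\ref{lmu}, the hypothesis implies $C_Te_j\le\eta$.

At Step 3, the point $x_R$ is $j$-stalled and $\|h_j(x_R)\|>\eta\ge C_Te_j$. It is therefore $J$-stalled; for $j<J$ this is Lemma~\ref{ltransfer} with $l=J$. Also $\|h_J(x_R)\|>\eta-e_j\ge\eta/2$. So MIRA stops.

At Step 4, $\|h_J(x)\|\le\eta+e_j\le2\eta$. The function $\varphi=f_J-f_j+\lambda^T(h_J-h_j)$ satisfies $|\varphi|\le2\mu e_j$, and its gradient is $4L\mu$-Lipschitz. Since $e_j\le\eta/(16L)$, Lemmas~\ref{lchi} and~\ref{lqp}(a) give
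\[
\chi\big(x,\nabla f_J(x)+A_J(x)^T\lambda\big)\le\frac\eo4+2\sqrt{8L\mu^2e_j}\le\frac\eo2 .
\]
So \eqref{check} holds. The last assertion follows from $e_J=0$. \qed

\subsection{Proof of Lemma \ref{lcycle}}

An accepted step decreases $f_j$ by at least $\Delta/2$, and $|f_j|\le L$. So $\Pi\le4L$. For such a step $\Delta>\mu\eta$. By Lemmas~\ref{lrest}(b) and~\ref{lqp}(b), it uses at most $C(1+3L\Delta/(\mu\eta))\le C\Delta/\eta$ evaluations. Steps 1 and 2 contain at most two other calls to QREST, each of which uses at most $C(1+\log(L/\eta))$ evaluations. By Lemma~\ref{lmu}, $\eta\ge\eo^2/C$, and the bound follows. At most one of Steps 3 and 4 is executed in a cycle, and it involves a single point. \qed

\subsection{Proof of Lemma \ref{llowopt}}

\emph{Two functions on $\R^T$.} Fix $C^\infty$ functions $a,b:\R\to[0,1]$ and $\psi:\R\to\R$, with bounded first and second derivatives, such that:
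\begin{itemize}
\item $a$ is nondecreasing, $a=0$ on $(-\infty,2]$, and $a=1$ on $[3,\infty)$;
\item $b$ is nonincreasing, $b=0$ on $[3,\infty)$, and $b'\le-1/8$ on $[-2,2]$;
\item $\psi$ is nondecreasing, $\psi=0$ on $[-1,1]$, $\psi'=0$ on $[4,\infty)$, and $\psi'\ge1+2a'$ on $(-\infty,-2]\cup[2,3]$.
\end{itemize}
For $u\in\R^T$ write $a_i=a(u_i)$ and $b_i=b(u_i)$, with $a_0=1$ and $b_0=a_{T+1}=b_{T+1}=0$. Define
\[
G_0(u)=\sum_{i=1}^T\big(b_ia_{i+1}-\psi(u_i)\big),\qquad S(u)=\sum_{i=1}^Ta_{i-1}b_i,\qquad G=G_0-\exp(-S).
\]
The terms that lead from one coordinate to the next appear only in $S$, and $|G-G_0|\le1$ for every $T$.

The Hessians of $G_0$ and $S$ are tridiagonal with uniformly bounded entries, so their norms are at most an absolute constant $\Lambda_1$. Since $S\ge0$ on $\R^T$, we have $\|\nabla S\|^2\le2\Lambda_1S$. Hence the Hessian of $\exp(-S)$ has norm at most $\exp(-S)(\Lambda_1+2\Lambda_1S)\le2\Lambda_1$. Also,
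\[
\partial_iG=-\psi'(u_i)+b'(u_i)\big[a_{i+1}+\exp(-S)a_{i-1}\big]+a'(u_i)\big[b_{i-1}+\exp(-S)b_{i+1}\big].
\]
So an absolute constant $\Lambda\ge1$ bounds the partial derivatives and the Hessian norms of $G$ and $G_0$. We need three more properties.

\smallskip
(P1) \emph{Suppose that $|u_i|\le1$ for all $i>k$. Then $G_0(u)$ and $\nabla G_0(u)$ do not change if these coordinates are set to zero, and $\partial_iG_0(u)=0$ for $i>k$. The same conclusions hold for $G$ and the coordinates $i>k+1$.} Indeed, $a$, $a'$, $\psi$ and $\psi'$ vanish on $[-1,1]$.

\smallskip
(P2) \emph{$\nabla G(u)^Tu\ge-4\sqrt T\,\|\nabla G(u)\|$.} Indeed, $\partial_iG\le0$ because $\psi'\ge2a'$, and $\partial_iG=0$ when $u_i\ge4$.

\smallskip
(P3) \emph{If $|u_T|\le1$, then $\|\nabla G(u)\|\ge1/24$.} If some $u_i$ lies in $(-\infty,-2]\cup[2,3]$, then $\partial_iG\le-1$. Otherwise each coordinate is low ($|u_i|<2$) or high ($u_i>3$). If a low $u_i$ is followed by a high $u_{i+1}$, then $\partial_iG\le-1/8$. In the remaining case the high coordinates form an initial segment, possibly empty, and $u_T$ is low. Let $u_i$ be the first low coordinate. Then $a_{i-1}=1$ and $S=b_i\le1$, so $\partial_iG\le-\exp(-1)/8\le-1/24$.

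\smallskip
\emph{The problems.} Let $T=\lfloor(2000\Lambda\eo)^{-2}\rfloor$. If $T=0$, the lemma follows from the unavoidable cost $W_J$, so assume that $T\ge1$. Let $R=8\sqrt T$ and $N=\lceil TW_J/W_0\rceil$, and take an integer $n_0\ge T+40R^2NT$. Let $\Omega_0\subset\R^{n_0}$ be a polytope that contains the unit ball and is contained in the ball of radius $2$ about the origin. For an $n_0\times T$ matrix $U$ with orthonormal columns $U_i$, define
\[
\Phi(x)=\frac{G(RU^Tx)}{\Lambda R^2},\qquad\Phi_0(x)=\frac{G_0(RU^Tx)}{\Lambda R^2}.
\]
These functions have gradient norm at most $1/8$, Hessian norm at most $1$, and absolute value at most $2$ on $\Omega_0$. They differ by at most $\delta=1/(\Lambda R^2)$, and $\delta\le C_0\eo^2$ for an absolute constant $C_0$.

The variables are $(x,\xi)\in\Omega=\Omega_0\times[-1,1]$, and $h_j(x,\xi)=\xi$ for all $j$. Call level $j$ \emph{fine} if $\bar e_j<\delta$. Set $f_j=\Phi$ at fine levels, which include $J$, and $f_j=\Phi_0$ at the others. This problem is admissible, a fine evaluation costs at least $\Wb(C_0\eo^2)$, and no point satisfies \eqref{failure}.

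We claim that \eqref{success} fails whenever $|RU_T^Tx|\le1$. Let $v=\nabla\Phi(x)$ and $p=P_{\Omega_0}(x-v)-x$. The optimality residual in \eqref{success} is $\|p\|$. By (P3), $\|v\|\ge1/(24\Lambda R)$, and by (P2), $v^Tx\ge-\|v\|/2$. Put $d=-v-\|v\|x$. The point $x+d$ is a convex combination of $x$ and $-v/\|v\|$, so it belongs to $\Omega_0$. Also $\|d\|\le3\|v\|$. The inequality $(v+p)^T(d-p)\ge0$ gives
\[
\tfrac12\|v\|^2\le-v^Td\le p^Td-v^Tp\le4\|v\|\,\|p\| .
\]
Thus $\|p\|\ge1/(1536\Lambda\sqrt T)>\eo$, as claimed.

\smallskip
\emph{Hiding the columns.} Fix the random bits of the method and draw $U$ uniformly. Consider a simulated run, interrupted after $N$ evaluations or after $T$ fine evaluations. In this run, an evaluation preceded by exactly $k$ fine ones is answered as if $U_i=0$ for all $i>k+1$ if it is fine, and as if $U_i=0$ for all $i>k$ otherwise.

The columns $U_1,\dots,U_k$ determine whether the $t$-th evaluation exists and is preceded by exactly $k$ fine ones. When it is, they also determine its point $x^t$. Given these columns, each $U_i$ with $i>k$ is uniform on the unit sphere of their orthogonal complement. By Chebyshev's inequality, the conditional probability that $|RU_i^Tx^t|>1$ is at most $4R^2/(n_0-T)$. Summing over $t$ and $i$, the probability that this ever happens is at most $1/10$.

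If it never happens, (P1) shows that the simulated answers are the true ones, and by the claim none of the points evaluated is a valid output. A valid output then requires more than $N$ evaluations or more than $T$ fine evaluations. In both cases the cost is at least $T\,\Wb(C_0\eo^2)$. Averaging over the random bits yields one matrix $U$ for which a cheaper valid output has probability at most $1/10$. Since $T\ge\frac12(2000\Lambda\eo)^{-2}$, the lemma follows. \qed

\subsection{Proof of Lemma \ref{llowfeas}}

\emph{The problems.} Fix a $C^\infty$ function $\phi:\R\to[0,1]$ that equals $1$ on $[-\frac12,\frac12]$ and vanishes outside $(-1,1)$. Fix $\kappa\in(0,\frac12]$ with $\kappa|\phi'|\le1$ and $\kappa|\phi''|\le1$, and let $\delta_*=\sqrt{\kappa/40}$. Let $T$ be the largest positive integer with $\theta_{2T+1}\le\delta_*$. If there is none, $\nu$ is bounded by an absolute constant and the lemma follows from the unavoidable cost $W_J$. Otherwise $\theta_{2T+3}>\delta_*$, so $\nu-2T$ is bounded above by an absolute constant.

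Put $\delta_k=\theta_{2(T-k)+1}$ for $0\le k\le T$. Then $\delta_0\le\delta_*$, $\delta_{k+1}=\delta_k^4$ and $\delta_T=\sqrt{\ef}$. Draw independent numbers $\zeta_k$, $0\le k<T$, uniformly from $[-\kappa\delta_k^2,\kappa\delta_k^2]$. For $0\le k\le T$ define
\[
s_k=\sum_{l<k}\zeta_l,\qquad I_k=[s_k-\delta_k,s_k+\delta_k],\qquad H_k(x)=x-\sum_{l<k}\zeta_l\,\phi\Big(\frac{x-s_l}{\delta_l}\Big).
\]
The interval $I_{k+1}$ lies in the middle half of $I_k$. So at any point at most one term of the last sum has a nonzero first or second derivative. Consequently $\frac12\le H_k'\le\frac32$ and $|H_k''|\le1$. Moreover $|H_T-H_k|\le\delta_k^2$, and $H_T(x)=x-s_T$ on $I_T$.

Let $\Omega=[-1,1]$, $f_j=0$ and $h_j=H_{k(j)}$. Here $k(j)$ is the least $k<T$ with $\delta_k^2\le\bar e_j$, and $k(j)=T$ if there is none. Then $k(J)=T$ and the problem is admissible. The direction $-c_J'(x)$ points toward $s_T\in\Omega$, so
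\[
|P_\Omega(x-c_J'(x))-x|\ge\min\{|c_J'(x)|,|x-s_T|\}\ge\tfrac12|h_J(x)| .
\]
As $\tau<1/2$, no point satisfies \eqref{failure}. Since $H_T$ is increasing and $\ef<\delta_T$, a valid output must belong to $I_T$.

\smallskip
\emph{Counting precise evaluations.} Fix the random bits of the method and an index $k<T$. Call an evaluation \emph{$k$-fine} if its level satisfies $k(j)>k$. Such an evaluation has $\bar e_j<\delta_k^2$, so it costs at least $w_k=\Wb(\delta_k^2)$. The answers to all other evaluations depend only on $\zeta_0,\dots,\zeta_{k-1}$.

Consider a simulated run in which, for $t=1,\dots,T-k$, the $t$-th $k$-fine evaluation is answered using $H_{\min\{k(j),k+t\}}$. The existence and the point of that evaluation are then determined by $\zeta_0,\dots,\zeta_{k+t-2}$. Since $s_{k+t}=s_{k+t-1}+\zeta_{k+t-1}$, the point belongs to $I_{k+t}$ with probability at most
\[
\frac{\delta_{k+t}}{\kappa\delta_{k+t-1}^2}=\frac{\delta_{k+t-1}^2}{\kappa}.
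\]
If it lies outside $I_{k+t}$, then the simulated answer is the true one and the point is not in $I_T$. Summing over $t$ and $k$, the exceptional probability is at most $4\delta_0^2/\kappa\le1/10$.

The last evaluation of a method is $k$-fine for every $k<T$. So, outside the exceptional event, a run with a valid output makes $N_k>T-k$ evaluations that are $k$-fine, for every $k<T$. The numbers $w_k$ are nondecreasing. With $w_{-1}=0$, the cost of the run is therefore at least
\[
\sum_{k<T}(w_k-w_{k-1})N_k\ge\sum_{k<T}w_k=\sum_{l=1}^T\Wb(\theta_{2l})\ge\frac12\sum_{i=2}^{2T+1}\Wb(\theta_i).
\]
The number of indices $i<\nu$ missing from the last sum is bounded by an absolute constant. Each of them has $\Wb(\theta_i)\le W_J$, and $W_J$ is also a lower bound for the cost. Hence the cost is at least $\kappa_2\sum_{i<\nu}\Wb(\theta_i)$ for an absolute $\kappa_2>0$. Averaging over the random bits yields one choice of $\zeta_0,\dots,\zeta_{T-1}$ with the required property. \qed

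\end{document}
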